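# Faster algorithms for convex ordered median problems with few distinct demand weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evaluating an ordered median function at $n$ points by sorting $n$ distances at each point takes at least quadratic time. We ask whether the points can share this work, and show that they can when they lie on a line or on a convex polygon in the rectilinear plane. The multipliers are arbitrary. We assume polynomially bounded integer data and a bounded number of distinct demand weights, as in the unweighted model. Under these assumptions we obtain randomized algorithms running in $O(n^{2-\delta})$ time for the discrete convex ordered median in the rectilinear plane, and in $O(mn^{2-\delta})$ time for the convex ordered median of a network with $m$ edges. The constant $\delta>0$ depends only on the number of distinct weights.

*Keywords:* Location theory; Ordered median; Subquadratic algorithms; Additive combinatorics; Matrix multiplication

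## 1. Introduction

Let $v_1,\dots,v_n$ be demand points in a metric space, with weights $w_1,\dots,w_n$, and let $\Lambda=(\lambda_1,\dots,\lambda_n)$. For a point $x$, sort the numbers $d_j(x)=w_jd(x,v_j)$ as $d_{(1)}(x)\le\dots\le d_{(n)}(x)$. The ordered median function is

$$M_\Lambda(x)=\sum_{i=1}^n\lambda_i d_{(i)}(x).$$

For non-negative data the model is called *convex* if $\Lambda$ is non-decreasing and *concave* if it is non-increasing. It is *discrete* if $x$ must be a demand point. See Nickel and Puerto [12] for background.

Kalcsics, Nickel, Puerto and Tamir [10] solved the continuous convex problem in near-linear time on trees and in rectilinear spaces of fixed dimension. In two places convexity gave them no gain. Their bound for general undirected networks is $O(mn^2\log n)$, and their bound for the discrete rectilinear planar problem is $O(n^2\log n)$. They left open whether the latter can be made subquadratic. For the unweighted $k$-centrum, where $\Lambda$ has a single jump, the bounds drop to $O(mn\log n)$ [13] and $O(n\log^2n)$ [10]. For a general non-decreasing $\Lambda$ we know of no improvement of either exponent, even in the unweighted case.

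In both models one is left with about $n$ candidates whose objective values must be compared. This suggests a question about the function itself. *Can $M_\Lambda$ be evaluated exactly at $n$ points in polynomially less time than it takes to list the $n^2$ distances?* Maintaining the sorted order does not achieve this, since the order can change $\Theta(n^2)$ times along a line, even with unit weights.

We give a positive answer for points on a line or a convex polygon, under the following assumptions, which hold throughout.

- The input consists of integers of absolute value $n^{O(1)}$, and we use a word RAM.
- The weights $w_j$ take at most $s$ distinct values, for a fixed $s$. The number of distinct multipliers $\lambda_i$ is not restricted.

The algorithms are randomized and are correct with high probability. Table 1 lists the results. The second row settles the question of [10] under these assumptions. It remains open for unrestricted weights. Our constant $\delta=\delta(s)>0$ is very small, and the algorithms are of theoretical interest only.

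**Table 1.** Bounds for integer data and at most $s$ distinct weights

| Problem | By the methods of [10] | This paper |
|---|---|---|
| $M_\Lambda$ at $n$ points of a line or convex polygon, rectilinear plane, any $\Lambda$ | $O(n^2\log n)$ | $O(n^{2-\delta})$ |
| Discrete convex model, rectilinear plane | $O(n^2\log n)$ | $O(n^{2-\delta})$ |
| Convex model, undirected network | $O(mn^2\log n)$ | $O(mn^{2-\delta})$ |
| Discrete model (any $\Lambda$) or concave model, path | $O(n^2\log n)$; unweighted $O(n^2)$ | $O(n^{2-\delta})$ |

We use one result from the line of work that recently gave faster algorithms for 3SUM [2] and hyperclique detection [1,5,8], namely the rectangular multi-way matrix product of Bringmann and Gorbachev [4]. It needs data arranged in a grid, with each factor independent of one coordinate. For arithmetic progressions such a grid comes from a linear change of variables, see Dudek et al. [7]. Our input has no such structure: the distances are arbitrary, the points lie on a curve, and the multiplier of a distance depends on its rank. The main step is to show that grids can nevertheless be found in almost all parts of the input that cannot be handled by convolution. For this we combine the covering theorem of Chan and Lewenstein [6] with the convexity of the curve.

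Section 2 proves the evaluation theorem. Sections 3 and 4 apply it to the plane and to networks.

## 2. Evaluating an ordered sum along a convex curve

Fix $k\ge2$, and let $\gamma_1,\dots,\gamma_k\in\mathbb Z^2$ be distinct. Each of the functions $f_1,\dots,f_n$ is a maximum or a minimum of affine *pieces* $a+\langle\gamma_i,x\rangle$, with at most one piece for each $i$. We want to compute

$$F(x)=\sum_i\lambda_if_{(i)}(x)$$

at up to $n$ integer *query points*, lying on a line or on the boundary of a convex polygon. Hidden constants may depend on $k$, and $\tilde O$ hides powers of $\log n$. We write $[\mathcal P]$ for the 0–1 value of a statement $\mathcal P$.

We quote three results. For $z=(z_0,\dots,z_k)\in\{1,\dots,\mu\}^{k+1}$, let $z_{-l}$ be $z$ with $z_l$ removed.

**(T1)** [4, Theorem 1.1 and Section 2]. For each $k\ge1$ there is an $\eta>0$ such that, for $D\le\mu^\eta$ and given arrays $X_0,\dots,X_k$, all the numbers

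$$P(z)=\sum_{d=1}^D\prod_{l=0}^kX_l(z_{-l},d)\tag{1}$$

can be computed in $\tilde O(\mu^{k+1})$ time. This holds for word-size integers, and also in the model where entries can only be added, subtracted and multiplied.

A run in the latter model is an arithmetic circuit. Given a further array $W$, differentiate $\sum_zW(z)P(z)$ with respect to the entries of $X_0$. By the Baur–Strassen construction [3], the same time bound holds for computing all the numbers

$$\sum_{z_0}W(z)\prod_{l=1}^kX_l(z_{-l},d),\tag{2}$$

indexed by $(z_{-0},d)$. As usual, the circuit is evaluated modulo a sufficiently large prime of logarithmic length.

**(T2)** [6, Section 2]. Let $X,Y,E$ be sets of $O(N)$ integers and let $T\ge2$. In $\tilde O(T^{O(1)}N^2)$ expected time one can find $O(T)$ products $X'\times Y'\subseteq X\times Y$, each with $|X'+Y'|=O(T^5N)$, which cover all but $O(N^2/T)$ of the pairs whose sum is in $E$.

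**(T3)** (Plünnecke–Ruzsa, see [14].) If $|X+Y|\le C|Y|$, then $|aX-bX|\le C^{a+b}|Y|$. Here $aX$ is the $a$-fold sumset.

### 2.1. Reduction to merging shifted lists

A *merging problem of size $n$* has at most $n$ queries, which are consecutive integers $q$ in a real time interval, and a sequence $\lambda$ of multipliers. It also has $k$ *families*. Family $i$ consists of

- an interval $I_i$ with integer endpoints, closed on the left and open on the right;
- a sorted set $A_i\subseteq I_i$ of at most $n$ integers, its *elements*;
- a shift function $t_i(\tau)$, integral at the queries and linear between them.

The *value* at time $\tau$ of an element or endpoint $a$ of family $i$ is $a+t_i(\tau)$. The *window* is $\bigcap_i(I_i+t_i(\tau))$. An element is *present* if its value is in the window. Its *rank* is one plus the number of elements, of all families, with smaller value. For each query we must compute the sum of $\lambda_{\rm rank}\cdot\text{value}$ over the present elements. We assume:

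**(A1)** At a query, no present element has the same value as another element.

**(A2)** Each $t_i-t_j$ is constant or strictly monotone. In the second case each $t_i-t_l$, as a function $\varphi$ of $u=t_i-t_j$, is convex or concave, and $\max\{1,|\varphi'|\}$ varies by a factor of at most 2.

By monotonicity, the times at which a given element is present form an interval. So do the times at which the window is non-empty. These intervals can be found by binary search.

For $g\le n$, cut each $I_i$ into $O(n/g)$ intervals of the same form, called *blocks*, with at most $g$ elements each. Cut the queries into $O(n/g)$ blocks of at most $g$ consecutive queries. A *$g$-cell* is a tuple of blocks $(J_1,\dots,J_k;Q)$ such that $\bigcap_i(J_i+t_i(q))\neq\emptyset$ for some $q\in Q$.

A cell is itself a merging problem of size $g$, with the indices of $\lambda$ shifted by the number of elements in the blocks preceding $J_1,\dots,J_k$. At each query the windows of the cells partition the original window. Hence the answers of the cells add up to the required answer.

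**Lemma 1.** *There are $O((n/g)^2)$ $g$-cells, and they can be listed in $\tilde O((n/g)^2)$ time.*

**Proof.** Sweep through the queries, keeping the $O(n/g)$ block endpoints sorted by value, with ties broken by family. Each pair is transposed at most once, at a time found by binary search. Every non-empty window corresponds to a gap in this list, and an adjacent transposition changes the tuple of only one gap. Record all tuples at the start of each query block, and one tuple per transposition. Then remove duplicates and tuples that are not cells. □

**Lemma 2.** *If merging problems of size $n$ can be solved in $\tilde O(n^{2-\varepsilon})$ time, where $0<\varepsilon\le1$, then $F$ can be evaluated at the query points in $\tilde O(n^{2-\varepsilon/3})$ time.*

**Proof.** Replace $f_j$ by $\Omega f_j+j$, for an integer $\Omega>2n(1+\sum|\lambda_i|)$. The original answers are recovered by dividing by $\Omega$ and rounding. Pieces of different functions now differ at every integer point.

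Join the query points in their order along the line or polygon, obtaining a curve $x(\tau)$, and put $t_i(\tau)=\langle\gamma_i,x(\tau)\rangle$. The edge direction $e$ turns monotonically. Cut the circle of directions at the solutions of

$$\langle\gamma_i-\gamma_j,e\rangle=0,\qquad \langle\gamma_i-\gamma_l,e\rangle=\pm2^\nu\langle\gamma_i-\gamma_j,e\rangle\quad(0\le\nu\le O(\log n)),$$

ignoring equations that hold identically. Each cut direction and each open sector determines an arc of the curve. Each arc satisfies (A2), because $\varphi'=\langle\gamma_i-\gamma_l,e\rangle/\langle\gamma_i-\gamma_j,e\rangle$ is monotone in the angle of $e$ as long as the denominator does not vanish. We treat the $O(\log n)$ arcs separately.

If several pieces of $f_j$ coincide on the arc, retain only one. Two pieces of $f_j$ then have a common value $r$ at no more than one time $\tau$. Call such a point $(\tau,r)$ a *corner*. There are $O(n)$ corners.

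Let $A_i$ consist of the constant terms of the pieces with gradient $\gamma_i$. Take the $I_i$ so large that all pieces are always present, and form the $n_0$-cells for $n_0=\lceil n^{1/3}\rceil$. The *region* of a cell is the set of $(\tau,r)$ with $\min Q\le\tau\le\max Q$ and $r$ in its window. Regions are connected and pairwise disjoint.

The number $\#\{j:f_j(x)<r\}$ can be found in $\tilde O(1)$ time by $k$-dimensional orthogonal range counting, after $\tilde O(n)$ preprocessing. Thus the contribution of any cell to the values of $F$ can be computed directly in $\tilde O(n_0^2)$ time. We do this for the $O(n)$ cells whose region contains a corner.

Consider any other cell. While a piece of $f_j$ is present in it, that piece meets no other piece of $f_j$. So it equals $f_j$ either throughout this time or never. Keep the pieces that are present at some time and equal to their function then, and delete the rest. Now (A1) holds. We claim that

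$$\#\{j:f_j(x(\tau))<r\}-\#\{\text{kept pieces with value}<r\text{ at time }\tau\}$$

is locally constant on the region. If $f_j(x(\tau))=r$, exactly one piece of $f_j$ has value $r$. It is kept, and it agrees with $f_j$ near $\tau$. If $f_j(x(\tau))\ne r$, no kept piece of $f_j$ has value $r$. This proves the claim.

By connectedness the difference is constant, and one range count determines it. After shifting $\lambda$ by this constant, the cell is a merging problem of size $n_0$. The total time is $\tilde O(nn_0^2+(n/n_0)^2n_0^{2-\varepsilon})$. □

We now solve a merging problem of size $n$. We use $g$-cells, and $L$-cells inside them, where $L<g$ are small fixed powers of $n$ chosen in Section 2.6. Put $N=\lceil n/g\rceil$ and $K=L^9$.

### 2.2. Cells without crossings

A *crossing* of an $L$-cell is a triple $(a,b,q)$ such that $q$ and $q+1$ are queries of the cell, the elements $a,b$ are present in it at both, and their order at $q+1$ is the reverse of their order at $q$.

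**Lemma 3.** *There is an algorithm that solves every $L$-cell in $\tilde O(L^2)$ time, and takes only $\tilde O(L^{3/2})$ time if the cell has no crossing.*

**Proof.** Ignore queries with an empty window. An *event* is a change in the comparison of an element with one of the $2k$ endpoints. There are $O(L)$ events. Split the queries greedily into $O(\sqrt L)$ epochs, each having at most $\sqrt L$ queries and at most $\sqrt L$ events between its first and last query.

Within an epoch, call an element *stable* if it has no event. A stable element stays below, inside or above the window. If there is no crossing, then the stable present elements have a fixed order, and each unstable element has a fixed place in this order while it is present. We verify the first property by sorting at the two ends of the epoch, which suffices by monotonicity. We verify the second by binary searches at each query. If a check fails, we solve the cell by sorting at every query.

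Otherwise the places of the unstable elements cut the order into $O(\sqrt L)$ runs. At any query, the ranks in a run are fixed consecutive integers plus a common offset. The offset is the number of unstable elements below the run, so it is at most $\sqrt L$. For each run, family and offset, we tabulate $\sum\lambda_{\rm rank}\,a$ and $\sum\lambda_{\rm rank}$ over the elements $a$ of that family in the run. By fast convolution a run of length $\ell$ costs $\tilde O(\ell+\sqrt L)$. Each query is then answered in $\tilde O(\sqrt L)$ time, so an epoch costs $\tilde O(L)$. □

### 2.3. Locating the crossings

Call a pair of families *moving* if the difference of their shifts is not constant. Only a moving pair can have crossings. The following definitions refer to one moving pair, which we number 1, 2.

Put $u=t_1-t_2$ and write $t_1-t_l=\varphi_l(u)$, extending $\varphi_l$ linearly to $\mathbb R$. Let $\omega_l$ be the largest value of $\max\{1,|\varphi_l'|\}$. Regard the numbers $u(q)$ as the elements of a family 0, whose blocks are the closed intervals spanned by the query blocks. Put $\omega_0=1$.

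The *scale* $h$ of a $g$-cell is the least power of two that is at least the length of each of $J_0,J_1,J_2$. Its *position* is

$$(\alpha,\beta)=(\lfloor\min J_1/h\rfloor,\ \lfloor\min J_0/h\rfloor).$$

Define

$$\psi_0=\beta,\qquad\psi_l=\frac{h\alpha+\varphi_l(h\beta)}{h\omega_l}\quad(l\ge1),\qquad R_l=h\omega_l\,[\psi_l-4,\psi_l+4].$$

In particular $\psi_1=\alpha$ and $\psi_2=\alpha+\beta$. We have $J_0\subseteq R_0$ and, for $l\geq 1$,

$$q\in Q,\quad r-t_1(q)\in J_1\quad\Longrightarrow\quad r-t_l(q)\in R_l.\tag{3}$$

So every $J_l$ meets $R_l$. It follows that each of $\alpha,\beta,\alpha+\beta$ takes $O(N)$ values on the cells of a given scale.

Call $\psi(\alpha,\beta)=c\alpha+\chi(\beta)$ *admissible* if $c\ge0$, the function $\chi$ is monotone and is convex or concave, and either $c\ge1/2$ or $|\chi'|\ge1/2$ everywhere. By (A2) every $\psi_l$ is admissible.

For an admissible $\psi$ and any $e$, the lattice points with $|\psi-e|\le4$ are covered by $O(1)$ *chains*, that is, sequences monotone in both coordinates. Indeed, one coordinate is confined to an interval of bounded length that moves monotonically with the other. We will use that if each axis is cut into $p$ intervals, a chain meets at most $2p$ of the resulting rectangles.

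A position is *light* if, for each $l=0,\dots,k$, the interval $R_l$ meets at most $K$ blocks of family $l$. A $g$-cell is *good* if its position is light for some moving pair, and *bad* otherwise.

**Lemma 4.** *The bad $g$-cells contain altogether $\tilde O(n^2/L^3)$ $L$-cells that have a crossing.*

**Proof.** Choose one crossing in each such $L$-cell. Fix its pair of families, numbered 1, 2, and the scale $h$ of the surrounding $g$-cell. There are $O(\log n)$ choices. Write the crossing $(a,b,q)$ as $(e_0,e_1,e_2)=(u(q),a,b)$. Then

$$|e_0+e_1-e_2|\le3h,\qquad |e_l-h\psi_l|=O(h)\quad(l=0,1,2).$$

Any two entries determine the chosen crossing. This is because an element is present in at most one $L$-cell at a given query, and two elements change order at most once.

Let $\kappa=L^3$. First count the crossings for which $R_y$ meets more than $\kappa$ blocks, for some $y\in\{0,1,2\}$. Each block endpoint lies in $R_y$ for $O(1)$ integers $\psi_y$, so only $O(N/\kappa)$ values of $\psi_y$ are possible. For some $x\in\{0,1,2\}$ the block $J_x$ is longer than $h/2$. Choose $z\in\{0,1,2\}\setminus\{x,y\}$. The values $\psi_y$ and $e_z$ confine $e_x$ to an interval of length $O(h)$. This interval meets $O(1)$ blocks longer than $h/2$, which leaves $O(g)$ choices for $e_x$. The count is therefore $O((N/\kappa)\,n\,g)=O(n^2/\kappa)$.

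At most $(\kappa g)^2$ of the remaining crossings share a position, since $e_0\in R_0$ and $e_1\in R_1$. Their positions are not light, so some $R_l$ contains at least $K$ block endpoints. By the chain property, a given endpoint lies in $R_l$ for $O(N)$ positions. Hence there are $O(N^2/K)$ such positions. They account for $O(n^2\kappa^2/K)=O(n^2/\kappa)$ crossings. □

### 2.4. Arranging the good cells in grids

A *grid of side $\mu$* is a set of $g$-cells with distinct labels $z\in\{1,\dots,\mu\}^{k+1}$ such that, for each $l=0,\dots,k$, the block $J_l$ depends only on $z_{-l}$. Some labels may be unused. The next lemma is where convexity of the curve is used.

**Lemma 5.** *Let $S\subseteq\mathbb Z^2$ be a set on which each of $\alpha,\beta,\alpha+\beta$ takes $O(N)$ values. Let $\psi_0,\dots,\psi_k$ be admissible functions, computable in $\tilde O(1)$ time, such that each $\lfloor\psi_l\rfloor$ takes $O(Ng)$ values on $S$. Let $T\ge2$ and $N\ge(g\mu T)^{C_0}$, where $C_0=C_0(k)$ is sufficiently large.*

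*In $\tilde O(T^{O(1)}N^2)$ time we can, with high probability, discard $O(N^2/T)$ points and partition the rest into $\tilde O(T^{O(1)}N^2/\mu^{k+1})$ parts as follows. The points of a part have distinct labels $z\in\{1,\dots,\mu\}^{k+1}$, and if two labels differ only in $z_l$, then the values of $\psi_l$ differ by less than 1. The exponents of $T$ depend only on $k$.*

**Proof.** Apply (T2), discard the uncovered points, and assign each other point to one product containing it. It suffices to treat one product $X\times Y$ while discarding $O(N^2/T^2)$ points. We may assume $|X|,|Y|\ge N/T^2$, since otherwise we discard all its points. By (T3), $|aX-bX|$ and $|aY-bY|$ are $O(T^{O(1)}N)$ for fixed $a,b$.

*There are few local differences.* Put $G=g\mu^{2k+1}T^2$. Cut $X$ into groups of $G$ consecutive elements, the last possibly smaller. Drop the $\lceil N/(GT^2)\rceil$ groups of largest diameter, which discards $O(N^2/T^2)$ points. Let $H$ be the largest remaining diameter, and let $D_X$ be the set of differences within the remaining groups.

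The least elements of the dropped groups are more than $H$ apart. For any interval $I$ of length $H$, adding them to $(bX-bX)\cap I$ gives distinct elements of $(b+1)X-bX$. Hence $|(bX-bX)\cap I|=O(T^{O(1)}G)$. Since $bD_X\subseteq(bX-bX)\cap[-bH,bH]$, the same bound holds for $|bD_X|$.

Do the same for $Y$. Then $\mathcal D=D_X\times D_Y$ is symmetric, contains 0, and satisfies

$$|(k+2)\mathcal D|=O(T^{O(1)}G^2).\tag{4}$$

We compute this sumset directly, one coordinate at a time.

A *tile* is the set of assigned points in the product of two remaining groups. A *strip* is the union of the tiles with the same $Y$-group. Strips are ordered by $\beta$. Two points of a tile differ by an element of $\mathcal D$.

*Choosing directions.* Divide each tile into *$l$-classes* according to the value of $\lfloor\psi_l\rfloor$. By the chain property each value occurs in $O(N/G)$ tiles, so there are $O(N^2g/G)$ classes. Discard a tile if, for some $l$, all its $l$-classes have fewer than $\mu^{2k+1}$ points. This loses $O(N^2/T^2)$ points.

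In each remaining tile choose, for $l=0,\dots,k$ in turn, a set $Z_l$ of $\mu$ points from one $l$-class, so that all sums in $Z_0+\dots+Z_l$ are distinct. This can be done greedily. If $Z'=Z_0+\dots+Z_{l-1}$, a chosen point $\zeta$ excludes only $\zeta+Z'-Z'$, which has at most $\mu^{2k}$ points. Translate each $Z_l$ to contain 0. Then $Z_l\subseteq Z_l-Z_l\subseteq\mathcal D$.

*The directions are valid throughout the tile.* For each $l$ and each $v\in\mathcal D$, discard the first and the last strip having a tile with $v\in Z_l-Z_l$. This loses $O(|\mathcal D|NG)$ points, which is $O(N^2/T^2)$ for large $C_0$.

Let $v=(v_1,v_2)\in Z_l-Z_l$ for a tile of a remaining strip. The increment

$$\psi_l((\alpha,\beta)+v)-\psi_l(\alpha,\beta)=c_lv_1+\chi_l(\beta+v_2)-\chi_l(\beta)$$

depends only on $\beta$. It is monotone in $\beta$, because $\chi_l$ is convex or concave. Its absolute value is less than 1 at a point of an earlier strip and at a point of a later strip, since in both $v$ joins two points of an $l$-class. So it is less than 1 in absolute value on the whole current strip.

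*Covering a tile.* Let $Z=Z_0+\dots+Z_k$, and let $p_0$ be a point of the tile. Every point $p$ of the tile satisfies $p-Z\subseteq p_0+(k+2)\mathcal D$. If $y$ is uniform in the latter set, then $y+Z$ contains $p$ with probability $\mu^{k+1}/|(k+2)\mathcal D|$. By (4), $\tilde O(T^{O(1)}G^2/\mu^{k+1})$ random translates cover the tile with high probability.

Assign each point of the tile to one translate containing it, and label it by its summands in $Z_0,\dots,Z_k$. These are the required parts. There are $O((N/G)^2)$ tiles, and each is processed in $\tilde O(T^{O(1)}G^2)$ time. □

We apply the lemma to the good cells. For each of them fix a moving pair for which its position is light. Call family $l\ge1$ *active* if $R_l$ contains one of its elements or block endpoints. Family 1 is always active.

If family $l$ is inactive, then $R_l\subseteq J_l$. By (3), this family does not restrict the window, has no present element, and adds the same constant to the rank of every present element. We delete it from the cell and shift $\lambda$ accordingly.

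Classify the good cells by the pair, the scale, the set of active families, and the place of each $J_l$ among the blocks meeting $R_l$. There are $\tilde O(K^{k+1})$ types. Within a type the position determines the cell. The positions satisfy the hypotheses of Lemma 5 for $\psi_0$ and the functions of the active families, since each family has $O(Ng)$ elements and endpoints. Apply the lemma with $T=K^{k+2}$, and with $k$ replaced by the number $k'$ of active families.

In a resulting part, fix $l$ and $z_{-l}$. The corresponding values of $\psi_l$ differ by less than 1, so the intervals $R_l$ are covered by the two extreme ones. Thus at most $2K$ blocks $J_l$ occur. Number these blocks, for every $l$ and $z_{-l}$, and split the part according to the numbers of the blocks of each cell. This gives at most $(2K)^{k+1}$ grids.

Consequently there is a constant $C=C(k)$, independent of $g$ and $\mu$, with the following property. In $\tilde O(L^CN^2)$ time, all but $\tilde O(N^2/K)$ good cells are partitioned into grids whose volumes $\mu^{k'+1}$ add up to $\tilde O(L^CN^2)$.

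### 2.5. Solving the cells of a grid together

**Lemma 6.** *There is a constant $C_1=C_1(k)$ such that, if $\mu\ge g^{C_1}$, the total contribution of a grid to each of its queries can be computed in $\tilde O(g\mu^{k+1})$ time altogether, with high probability.*

**Proof.** In a cell, let $a_{l,1}<\dots<a_{l,n_l}$ be the elements of $J_l$. Let $a_{l,0}$ be the left endpoint of $J_l$ minus one, and let $a_{l,n_l+1}$ be its right endpoint. Let $V(\rho,c)$ be the value of the present element of rank $\rho$ at the $c$th query of the cell, or 0 if there is none. Evaluate the shifts at that query and write $r=a_{i,\nu_i}+t_i$. By (A1),

$$V(\rho,c)=\sum_{i=1}^k\ \sum_{\nu_1+\dots+\nu_k=\rho}r\prod_{l\ne i}[a_{l,\nu_l}+t_l<r]\,[r<a_{l,\nu_l+1}+t_l],\tag{5}$$

where $0\le\nu_l\le n_l$ and $\nu_i\ge1$. Each of these range conditions depends on a single block, as does the existence of a $c$th query.

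Each bracket has the form $[x_1+x_2+x_3\ge1]$, where each integer $x_j$ is determined by one block and $|x_j|<2^B$, with $B=O(\log n)$. We use the familiar reduction of inequalities to equalities of binary prefixes, cf. [15]. Put $\sigma_b=\sum_j\lfloor x_j/2^b\rfloor$. Then $\sigma_B\le0$ and $2\sigma_{b+1}\le\sigma_b\le2\sigma_{b+1}+3$. Considering the last $b$ with $\sigma_b\ge1$ gives

$$[x_1+x_2+x_3\ge1]=\sum_{b=0}^{B-1}[\sigma_b\in\{1,2,3\}]\,[\sigma_{b+1}\in\{-1,0\}].$$

Thus all the expressions (5) of a cell are built from $O(g^3B)$ equality *tests*.

Replace every test by the corresponding congruence modulo a prime $\pi\in[g^4,2g^4]$. By enumerating the three residues, a congruence becomes a sum of $\pi^2$ products of indicators, each indicator depending on one block. So the modified expression is

$$V_\pi(\rho,c)=\sum_{d=1}^D\prod_{l=0}^kX_l^{\rho,c}(z_{-l},d),\qquad D=g^{O(1)}.$$

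We set an entry to zero if no cell has the index $z_{-l}$.

A non-zero integer of $O(B)$ bits has $O(B)$ prime divisors. Since $g$ is a power of $n$, a random prime therefore gives the right outcome in all tests of a given cell with probability at least $1/2$. Draw $O(\log n)$ primes. For each prime, compute for every cell the number of satisfied congruences. This is one product of the form (1), with inner dimension $g^{O(1)}$.

The number so computed is at least the number of true equalities, and equals it exactly when all outcomes are right. Assign each cell to a prime minimizing this number. With high probability, $V_\pi=V$ for every cell and its assigned prime.

Now fix $\pi$ and $\rho\le kg$. Let $W(z)$ be the multiplier of rank $\rho$ in cell $z$ if this cell exists and is assigned to $\pi$, and let it be 0 otherwise. Compute (2) with inner index $(c,d)$, multiply by $X_0^{\rho,c}(z_{-0},d)$, and sum over $d$. The result is $\sum_{z_0}W(z)V(\rho,c)$. Add it to the answer for the $c$th query of the block determined by $z_{-0}$.

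If $C_1$ is large, (T1) applies and the arrays can be filled in $O(\mu^{k+1})$ time. Each of the $\tilde O(g)$ pairs $(\pi,\rho)$ then costs $\tilde O(\mu^{k+1})$. □

The multipliers enter this proof only through the arbitrary array $W$. This is why $\Lambda$ needs no structure.

### 2.6. The total effort

Take $C_0$ and $C_1$ to be integers large enough for all $k'\le k$, and take $C$ to be an integer. Put $g=L^{C+1}$ and $\mu=g^{C_1}$. Let $L=\lfloor n^\varepsilon\rfloor$, where $\varepsilon=\varepsilon(k)>0$ is so small that $N\ge(g\mu T)^{C_0}$. The cells are treated as follows.

1. The grids are solved by Lemma 6, in $\tilde O(gL^CN^2)=\tilde O(n^2/L)$ time.
2. The $\tilde O(N^2/K)$ discarded good cells are solved by sorting, in $\tilde O(n^2/K)$ time.
3. The bad cells are split into $O((n/L)^2)$ $L$-cells. By Lemmas 3 and 4 these take $\tilde O(n^2/\sqrt L+n^2/L)$ time.

A merging problem is thus solved in $\tilde O(n^{2-\varepsilon/2})$ time. Steps with an expected time bound are restarted if they run too long, and the failure probability can be made smaller than any fixed inverse power of $n$. Lemma 2 now gives the main result.

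**Theorem 7.** *For every $k$ there is a $\delta_k>0$ with the following property. Let each of $f_1,\dots,f_n$ be a maximum or a minimum of affine functions on $\mathbb R^2$, with at most $k$ gradients in total. Let $\Lambda$ be arbitrary, and let all data be integers of absolute value $n^{O(1)}$. Then $\sum_i\lambda_if_{(i)}(x)$ can be computed exactly at $n$ given integer points of a line, or of the boundary of a convex polygon, in $O(n^{2-\delta_k})$ time with high probability.*

## 3. Finding the discrete convex ordered median in the rectilinear plane

The function $w_j\|x-v_j\|_1$ is a maximum of affine functions with gradients $w_j(\pm1,\pm1)$, or a minimum if $w_j<0$. So Theorem 7 applies to $M_\Lambda$ with $k=4s$.

The candidates need not be in convex position. In the convex model we use subgradients to reduce them to a few sets that are. A connection between such pruning and convex position was used by Har-Peled, Jones and Rahul [9] for the discrete Euclidean median.

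For non-decreasing $\Lambda$, the rearrangement inequality gives, as in [10],

$$M_\Lambda(x)=\max_\sigma\sum_i\lambda_id_{\sigma(i)}(x),\tag{6}$$

where $\sigma$ ranges over all permutations. In the convex model, one sort at $y$ therefore yields both $M_\Lambda(y)$ and a subgradient $\xi_y$. Fix a deterministic rule for ties. Say that $y$ *eliminates* $x$ if $\langle\xi_y,x-y\rangle\ge0$. In that case $M_\Lambda(x)\ge M_\Lambda(y)$.

Remove repeated candidates, let $R$ be a positive integer, and proceed as follows.

1. Sample each candidate independently with probability $1/R$. Evaluate the sampled points by sorting, and remove all candidates that they eliminate.
2. Give each survivor one of $R^2$ colours, independently and uniformly.
3. For each colour class, evaluate the vertices of its convex hull by Theorem 7.
4. Evaluate all other survivors by sorting. Return the best point evaluated in any step.

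A removed candidate is no better than some sampled point, so the returned point is optimal.

Let $e(x)$ be the number of candidates that eliminate $x$. Then $x$ survives with probability $(1-1/R)^{e(x)}$. The expected sum of $e(x)$ over the survivors is therefore at most $nR$. If a survivor $y$ is not a hull vertex of its class, the class contains a point $x\ne y$ with $\langle\xi_y,x-y\rangle\ge0$. Two given survivors have the same colour with probability $1/R^2$. Hence Step 4 evaluates at most $n/R$ points in expectation.

The expected time is $\tilde O(n^2/R+R^2n^{2-\delta_{4s}})$. Take $R=\lceil n^{\delta_{4s}/3}\rceil$, and restart runs that exceed twice this bound.

**Theorem 8.** *For every $s$ there is a $\delta>0$ such that the following holds. Suppose that $0\le\lambda_1\le\dots\le\lambda_n$, that the weights are non-negative and take at most $s$ values, and that all data are integers of absolute value $n^{O(1)}$. Then a discrete ordered median in the rectilinear plane can be found in $O(n^{2-\delta})$ time with high probability. The same holds if the facility is restricted to any given set of $n$ such integer points.*

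## 4. Finding the convex ordered median of a general network

Consider a connected undirected network with $n$ nodes and $m$ edges, where the facility may lie anywhere on an edge. Let $\Lambda$ be non-decreasing. The weights may have either sign. We first compute all distances between nodes, in $\tilde O(mn)$ time.

Identify an edge $[v_a,v_b]$ of length $\ell$ with $[0,\ell]$. On this edge

$$d_j(x)=w_j\min\{x+d(v_a,v_j),\ \ell-x+d(v_b,v_j)\}.$$

This is a minimum or a maximum of two affine functions, and at most $2s$ slopes occur. The breakpoints of the $d_j$, which are the bottleneck points, cut the edge into at most $n+1$ intervals. On each interval all $d_j$ are affine, so $M_\Lambda$ is convex there by (6).

Multiply all lengths by twice the product of the positive differences between slopes. Since $s$ is fixed, the data remain polynomially bounded. All bottleneck points and all breakpoints of $M_\Lambda$ are now integers. The minimum on an interval is therefore found by binary search on the sign of $M_\Lambda(x+1)-M_\Lambda(x)$.

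We run the searches for all intervals of the edge simultaneously. There are $O(\log n)$ rounds, and each requires $M_\Lambda$ at $O(n)$ points of a line. Theorem 7 supplies these values. Thus an edge is processed in subquadratic time, although it may contain $\Theta(n^2)$ points of the finite dominating set of [10].

If the network is a path, Theorem 7 evaluates all its nodes at once, for any $\Lambda$. This solves the discrete model. It also solves the concave model, which has an optimal node [11].

**Theorem 9.** *For every $s$ there is a $\delta>0$ such that the following hold with high probability, for integer data of absolute value $n^{O(1)}$ and weights taking at most $s$ values.*

1. *If $\lambda_1\le\dots\le\lambda_n$, an ordered median of an undirected network can be found in $O(mn^{2-\delta})$ time. The weights may have either sign.*
2. *On a path, the discrete model with arbitrary $\Lambda$ and the concave model can both be solved in $O(n^{2-\delta})$ time.*
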